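# Efficiency gain from data fusion when the predictors absent from the confounding function are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded observational study can improve a trial's estimate of the heterogeneity of treatment effect (HTE) when some effect modifiers are absent from the confounding function. An analyst rarely knows which ones. We ask how much improvement can be guaranteed when it is known only that at least $r$ of the $p$ modifiers are absent. In units in which naming them lowers the risk by $r$, we show that the local asymptotic minimax improvement has exact order $\{r^2\log(ep/r)+\log^2p\}/p$ for all $1\le r\le p$. The two terms cross at $r\asymp(\log p)^{1/2}$. Above this threshold, with $r/p\to0$, coordinatewise rules are asymptotically optimal in isotropic designs and the leading constant is $\pi^{-2}$. Below it, every coordinatewise rule loses an unbounded factor, and the optimal order is attained by a rule that uses the parity of the number of small confounding estimates. The matching impossibility result rests on a Harnack-type inequality for nonnegative functions of Gaussian means.

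**Keywords:** Exclusion restriction; local asymptotic minimax risk; sparse normal means; structural model; variable selection.

## 1 Introduction

Randomized trials identify the HTE but are seldom large enough to estimate it precisely. Observational studies are large, but their treatment contrasts contain an unknown bias. Yang, Liu, Zeng and Wang (2020) model this bias by a confounding function, derive the efficient estimator based on both samples, and study when it improves on the trial alone. For linear structural models the answer is an exclusion restriction, typically that some predictor of the HTE is missing from the confounding function. Their efficiency bound treats the missing predictors as known, and they suggest subject knowledge or variable selection for finding them.

Because the confounders are hidden, it is hard to name a predictor that does not modify their impact. It is easier to believe that some predictors are absent without saying which. In this paper, we determine how much of the efficiency gain survives under this weaker assumption.

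The question reduces to the following one. Observe $U\sim\mathcal N(\theta,I_p)$, where at least $r$ coordinates of $\theta$ vanish, and write the minimax squared error as $p-G(p,r)$. If the positions of the zeros were known, the gain would be $r$. We prove that
$$
G(p,r)\asymp\frac{r^2\log(ep/r)+\log^2p}{p},\qquad 1\le r\le p. \tag{1}
$$
Thus a single unnamed exclusion already guarantees a strict gain. However, the retained share of the gain tends to zero whenever $r/p\to0$. The term $\log^2p$ is our main finding. It arises because the zeros are certain to exist, whereas a coordinatewise rule can exploit only their average frequency.

Our results connect to three lines of work.

*Data Fusion with an Uncertain Bias Model.* Kallus, Puli and Shalit (2018) correct an observational estimate with a parametric bias model. Wu and Yang (2022) select the HTE and confounding models by regularization. Oracle properties of such selection are pointwise and do not control the maximum risk (Leeb and Pötscher, 2008). Armstrong, Kline and Sun (2025) and Yao and Yin (2026) adapt to a bias of unknown size, accepting some increase in worst-case risk. We ask how far the worst-case risk itself can be lowered.

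*Sparse Normal Means.* With $s=p-r$ nonzero means and $s/p\to0$, the minimax risk is asymptotic to $2s\log(p/s)$. For fixed $s/p$, the risk per coordinate tends to a one-dimensional Bayes minimax value. Coordinatewise rules are optimal to first order in both cases (Donoho and Johnstone, 1994; Donoho, Johnstone and Montanari, 2013). For $r/p\to0$, this theory gives only $G(p,r)=o(p)$. The one-dimensional problem goes back to Mallows (1978), Bickel (1983), and Bickel and Collins (1983). We need its behavior at one endpoint, which we prove as an auxiliary lemma using Mallows' idea of a lattice prior and the deconvolution kernel of Jin (2008). Our results show where the reduction to one dimension fails and what replaces it.

*Products and Analytic Interpolation.* The parity rule uses the fact that a product of independent factors has mean zero as soon as one factor does. Sun, Liu and Tchetgen Tchetgen (2023) use this fact for identification with possibly invalid instruments. Our impossibility proof combines a Cauchy–Schwarz step, in the spirit of the dimension-free Harnack inequality of Wang (1997), with the three-lines theorem, which Polyanskiy, Suresh and Wu (2017) applied to population recovery. We have not found the resulting inequality, or (1), in the literature.

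All proofs are in the last section.

## 2 Basic setup

### 2.1 Notation, data sources, and structural models

We observe $N$ independent copies of $(A,X,Y,S)$. Here $A$ is a binary treatment, $X$ is a covariate vector, and $Y$ is the outcome. The trial has $S=1$ and the observational study has $S=0$. Let $\mu_a(X,S)$ and $\sigma_a^2(X,S)$ be the conditional mean and variance of $Y$ given $A=a$, $X$ and $S$. The HTE is $\tau(X)=\mathrm E[Y(1)-Y(0)\mid X]$. The confounding function is $\lambda(X)=\mu_1(X,0)-\mu_0(X,0)-\tau(X)$.

**Assumption 1 (Transportability and randomization).** We have $Y=Y(A)$, $\mathrm E[Y(1)-Y(0)\mid X,S]=\tau(X)$, and $0<\mathrm P(A=1\mid X,S)<1$. In the trial, $A$ is independent of each $Y(a)$ given $X$.

**Assumption 2 (Common predictors).** For a known $b(X)\in\mathbb R^p$, we have $\tau(X)=b(X)^{\mathrm T}\varphi$ and $\lambda(X)=b(X)^{\mathrm T}\phi$.

The resulting model for the observed data is
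$$
\mu_1(X,S)-\mu_0(X,S)=b(X)^{\mathrm T}\{\varphi+(1-S)\phi\}. \tag{2}
$$
Put $W=\sigma_A^{-2}(X,S)$, $\widetilde A=A-\mathrm E[AW\mid X,S]/\mathrm E[W\mid X,S]$, and
$$
\Gamma_s=\mathrm E\big[1(S=s)\,\widetilde A^2W\,b(X)b(X)^{\mathrm T}\big],\qquad \Sigma=\Gamma_0^{-1}+\Gamma_1^{-1}.
$$
By Theorem 1 of Yang et al. (2020), the efficiency bound for $(\varphi,\phi)$ in (2) is
$$
V_{\rm eff}=\begin{pmatrix}\Gamma_0+\Gamma_1&\Gamma_0\\ \Gamma_0&\Gamma_0\end{pmatrix}^{-1}
=\begin{pmatrix}\Gamma_1^{-1}&-\Gamma_1^{-1}\\-\Gamma_1^{-1}&\Sigma\end{pmatrix}.
$$
The first block is the trial-only bound. Without an exclusion restriction, the observational study therefore gives no gain.

### 2.2 Unknown exclusions and the guaranteed gain

**Assumption 3 (Unknown exclusions).** The vector $\phi$ belongs to
$$
\Theta_{p,r}=\{\theta\in\mathbb R^p:\text{ at least }r\text{ coordinates of }\theta\text{ are zero}\}.
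$$

Fix a law $P$ satisfying (2), with parameters $\varphi_0$ and $\phi_0=0$. Selection is hardest here: at any other point of $\Theta_{p,r}$, the permitted local perturbations of $\phi$ form a subset of $\Theta_{p,r}$.

A *path* is a family of laws $P_t$, for small $t\ge0$, that satisfies (2) with parameters $(\varphi_0+th,\,t\theta)$, starts at $P$, and is differentiable in quadratic mean at $t=0$.

**Condition 1.** Throughout the model, $Y$ and $b(X)$ lie in fixed bounded sets. At $P$, the variances $\sigma_a^2$ are bounded away from zero and $\Gamma_0,\Gamma_1$ are nonsingular. There is an estimator $(\widehat\varphi,\widehat\phi)$ whose error, multiplied by $N^{1/2}$, converges in law to $\mathcal N(0,V_{\rm eff})$ under $P_{1/\sqrt N}$ for every path.

The last requirement asks for a regular efficient estimator in the unrestricted model. Theorem 2 of Yang et al. (2020) gives conditions on the nuisance estimators under which their integrative estimator is efficient.

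Let $Q$ be positive definite and write $|x|_Q^2=x^{\mathrm T}Qx$. The choice $Q=\mathrm E[b(X)b(X)^{\mathrm T}\mid S=0]$ gives the integrated squared error of the HTE in the observational population. For a cone $\Theta\subset\mathbb R^p$ containing zero, the local asymptotic minimax risk is
$$
R(\Theta)=\inf_{(\widetilde\varphi_N)}\ \sup_{\mathcal P,\ B<\infty}\ \limsup_{N\to\infty}\ \max_{\mathcal P}\ \mathrm E_{P_{1/\sqrt N}}\min\big\{B,\ |N^{1/2}(\widetilde\varphi_N-\varphi_0)-h|_Q^2\big\},
$$
where $\mathcal P$ ranges over finite sets of paths with $\theta\in\Theta$. The *guaranteed gain* over the trial estimator is
$$
\Delta(\Theta)=\operatorname{tr}(Q\Gamma_1^{-1})-R(\Theta).
$$

## 3 Reduction to a Gaussian problem

Let $U=\theta+Z$ with $Z\sim\mathcal N(0,I_p)$, and define
$$
G(\Theta)=p-\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathrm E|\widehat\theta(U)-\theta|^2,\qquad G(p,r)=G(\Theta_{p,r}).
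$$
Put $M=\Gamma_1^{-1}Q\Gamma_1^{-1}$, and let $\|\cdot\|$ denote the operator norm.

**Theorem 1 (Gaussian reduction).** *Under Assumptions 1 and 2 and Condition 1, every cone $\Theta$ containing zero satisfies*
$$
\frac{G(\Theta)}{\|M^{-1}\|\,\|\Sigma\|}\ \le\ \Delta(\Theta)\ \le\ \|M\|\,\|\Sigma^{-1}\|\,G(\Theta).
$$

The two bounds coincide in the *isotropic design* $\Gamma_s=a_sI_p$, $Q=I_p$, where
$$
\Delta(\Theta)=\{a_1^{-1}-(a_0+a_1)^{-1}\}\,G(\Theta).
$$
In that design, with $v=a_0^{-1}+a_1^{-1}$, a Gaussian rule $U+g(U)$ corresponds to the HTE estimator
$$
\widetilde\varphi=\widehat\varphi-\frac{1}{a_1(Nv)^{1/2}}\ g\{(N/v)^{1/2}\widehat\phi\}.
$$
The limit in $N$ is taken with $p$ fixed. The next section studies how this limit depends on $p$ and $r$.

## 4 Efficiency gain under unknown exclusions

### 4.1 Exact order of the gain

**Theorem 2 (Guaranteed gain).** *There are universal constants $0<c_0<C_0$ such that, for all integers $1\le r\le p$,*
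$$
c_0\,\frac{r^2\log(ep/r)+\log^2p}{p}\ \le\ G(p,r)\ \le\ C_0\,\frac{r^2\log(ep/r)+\log^2p}{p}.
$$

Let $\Theta_{\rm known}$ be the subspace on which $r$ named coordinates vanish, so that $G(\Theta_{\rm known})=r$. Theorems 1 and 2 give
$$
\frac{\Delta(\Theta_{p,r})}{\Delta(\Theta_{\rm known})}\asymp\frac rp\log\frac{ep}{r}+\frac{\log^2p}{rp}.
$$
The constants depend only on the condition numbers of $M$ and $\Sigma$. In the isotropic design the ratio equals $G(p,r)/r$, so enlarging the observational study does not raise the retained share.

### 4.2 When coordinatewise rules suffice

Call a rule *coordinatewise* if $\widehat\theta_i$ depends only on $U_i$. In the isotropic Gaussian experiment, this class includes separate pretests, the lasso, and every other separable penalty with a nonrandom tuning parameter. Let $G_{\rm c}(p,r)$ be the largest gain that such rules guarantee on $\Theta_{p,r}$.

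**Theorem 3 (Threshold for coordinatewise rules).** *Let $p\to\infty$ and $r/p\to0$. Then*
$$
G_{\rm c}(p,r)\sim\frac{r^2\log(p/r)}{\pi^2p}.
$$
*If $r^2/\log p\to\infty$, then $G(p,r)\sim G_{\rm c}(p,r)$. If $r^2/\log p\to0$, then $G(p,r)/G_{\rm c}(p,r)\asymp r^{-2}\log p\to\infty$.*

### 4.3 A parity rule

Let $z_0\approx0.674$ be the upper quartile of the standard normal law. If $\theta_i=0$, the event $|U_i|\le z_0$ has probability $1/2$. One zero coordinate therefore makes the parity of $\#\{i:|U_i|\le z_0\}$ an exactly fair coin, whatever the other coordinates are.

To turn this into an estimator, define
$$
s(x)=1-2\cdot1(|x|\le z_0),\qquad \bar s(x)=1-\tfrac12\,1(|x|\le4z_0),\qquad u(x)=\int_{-\infty}^x(s-\bar s),
$$
and, for $x\in\mathbb R^p$,
$$
g_i^{\rm par}(x)=u(x_i)\prod_{j<i}\bar s(x_j)\prod_{j>i}s(x_j),\qquad
g_i^{\rm clip}(x)=-\operatorname{sign}(x_i)\min(|x_i|,4z_0).
$$

**Proposition 1 (Explicit rules).** *(i) Let $p\ge256$ and $\beta=(\log_2p)/(32p)$. The rule*
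$$
U+\beta^{1/2}g^{\rm par}(U)+\beta g^{\rm clip}(U)
$$
*has risk at most $p-(\log_2p)^2/(128p)$ on $\Theta_{p,1}$.*

*(ii) For all $1\le r\le p$, the rule $U+r(16p)^{-1}g^{\rm clip}(U)$ has risk at most $p-r^2/(32p)$ on $\Theta_{p,r}$.*

**Remark 1.** The constants are not optimized. The parity rule establishes the attainable order and is not tuned for moderate $p$. We do not determine the leading constant of $G(p,r)$ when $r^2=O(\log p)$.

**Remark 2.** Theorem 2 concerns worst-case risk and exclusions of single coefficients. If exactly $r$ coefficients vanish and the others are fixed and nonzero, consistent selection recovers the full gain at that point. If coefficients vanish in prespecified blocks of size $d\ge3$, blockwise James–Stein estimation gains $d-2$ for each zero block and loses nothing on the others.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

Consider the Gaussian experiment $(T,D)=(h+\zeta,\ \theta+\xi)$, where $(\zeta,\xi)\sim\mathcal N(0,V_{\rm eff})$, $h\in\mathbb R^p$ and $\theta\in\Theta$. The problem is invariant under translations of $h$, and the loss is convex. By the Hunt–Stein theorem (Kiefer, 1957), its minimax risk can be computed over the equivariant estimators $T-Q^{-1}\Gamma_1f(D)$. Since $\mathrm E[\zeta\mid\xi]=-\Gamma_1^{-1}\Sigma^{-1}\xi$, this risk equals $\operatorname{tr}(Q\Gamma_1^{-1})-J(\Sigma,M)$, where
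$$
J(\Sigma,M)=\sup_f\inf_{\theta\in\Theta}\mathrm E\big[-2\xi^{\mathrm T}\Sigma^{-1}f(D)-f(D)^{\mathrm T}M^{-1}f(D)\big].
$$
The supremum is over functions that are square integrable at every $\theta\in\Theta$.

*First, we compare $J$ with $G$.* We have $J(I_p,I_p)=G(\Theta)$, and $J$ increases with $M$. Because $\Theta$ is a cone, rescaling $f$ gives $J(v\Sigma,aM)=(a/v)J(\Sigma,M)$ for $a,v>0$.

The function $J$ also decreases with $\Sigma$. To see this, let $\Sigma'\ge\Sigma$, let $\xi''\sim\mathcal N(0,\Sigma'-\Sigma)$ be independent of $\xi$, and put $\xi'=\xi+\xi''$. Given a rule $f$ for $\Sigma'$, define $\bar f(x)=\mathrm Ef(x+\xi'')$. The identity $\mathrm E[\Sigma^{-1}\xi\mid\xi']=\Sigma'^{-1}\xi'$ shows that $\bar f$ under $\Sigma$ has the same linear term as $f$ under $\Sigma'$. By Jensen's inequality, its quadratic penalty is no larger.

Bounding $\Sigma$ and $M$ by multiples of the identity now gives the stated bounds with $J(\Sigma,M)$ in place of $\Delta(\Theta)$.

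*Second, we show that $\Delta(\Theta)=J(\Sigma,M)$.* For small $t$, Condition 1 makes
$$
dP_t=\big[1+t\,\widetilde AW\{Y-\mu_A(X,S)\}\,b(X)^{\mathrm T}\{h+(1-S)\theta\}\big]\,dP
$$
a probability law. It preserves the law of $(A,X,S)$ and changes $\mu_1-\mu_0$ by exactly $t\,b(X)^{\mathrm T}\{h+(1-S)\theta\}$. Hence it defines a path.

These paths form a locally asymptotically normal family with information $V_{\rm eff}^{-1}$, whose limit experiment is $(T,D)$. The Hájek–Le Cam theorem bounds the local asymptotic minimax risk below by the minimax risk of the limit experiment on the same parameter set (Le Cam, 1986, Chapter 7). Thus $\Delta(\Theta)\le J(\Sigma,M)$.

Conversely, take a nearly optimal $f$ for $\Sigma'=(1+\eta)\Sigma$ and form $\bar f$ as above. This function is continuous, and its gain is at least $J(\Sigma,M)/(1+\eta)$ less an arbitrarily small amount. Use the estimator
$$
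\widetilde\varphi_N=\widehat\varphi-N^{-1/2}Q^{-1}\Gamma_1\bar f(N^{1/2}\widehat\phi).
$$
By Condition 1 and the continuous mapping theorem, its truncated risk along each path converges to the corresponding Gaussian truncated risk. Letting $\eta\to0$ completes the proof. ∎

### 5.2 Proof of Proposition 1

From here on we work only with $U=\theta+Z$, and symbols from Section 2 are reused. If $g$ is bounded and each $g_i$ is Lipschitz in $x_i$, uniformly in the other coordinates, Gaussian integration by parts gives Stein's identity
$$
p-\mathrm E|U+g(U)-\theta|^2=\mathrm E\big[-2\operatorname{div}g(U)-|g(U)|^2\big]. \tag{3}
$$

Let $K(x)=\#\{i:|x_i|\le4z_0\}$. Almost everywhere,
$$
\operatorname{div}g^{\rm par}=\prod_is(x_i)-2^{-K},\qquad \operatorname{div}g^{\rm clip}=-K,
$$
where the first identity follows by telescoping. The function $u$ vanishes outside $[-4z_0,4z_0]$ and satisfies $|u|\le3z_0/2$. Therefore
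$$
|g^{\rm par}|^2\le\tfrac94z_0^2\sum_{j\ge0}4^{-j}\le2,\qquad |g^{\rm clip}|^2\le8p.
$$

On $\Theta_{p,1}$, independence gives $\mathrm E\prod_is(U_i)=0$. By (3), the gain of the first rule is at least
$$
2\,\mathrm E\big[\beta^{1/2}2^{-K}+\beta K\big]-4\beta-16\beta^2p.
$$
Apply $2^y\ge y$ with $y=\frac12\log_2(1/\beta)-K$. The gain is then at least
$$
\beta\{\log_2(1/\beta)-4-16\beta p\}=\beta\{\tfrac12\log_2p+1-\log_2\log_2p\}\ge\tfrac14\beta\log_2p
$$
for $p\ge256$. This proves (i).

On $\Theta_{p,r}$ we have $\mathrm EK\ge r/2$, so $U+\beta g^{\rm clip}(U)$ gains at least $\beta r-8\beta^2p$. Taking $\beta=r/(16p)$ proves (ii). ∎

### 5.3 Proofs of Theorems 2 and 3

#### 5.3.1 A roadmap

The main task is to bound $G(p,r)$ from above. The usual method conditions a product prior on $\Theta_{p,r}$. At the accuracy needed here, that method uses about $r+\log p$ expected zeros, which is too many when $r$ is small.

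We instead use a prior with only about $r$ expected zeros, together with a diffuse component. This prior can violate the constraint with substantial probability. Proposition 3 shows that the violation is nearly invisible to expectations of bounded statistics. Its proof uses the inequality in Proposition 2. Lemma 2 then applies it to risk functions, and Lemma 1 supplies the one-dimensional estimates.

#### 5.3.2 Preliminaries

Let $\gamma_s$ be the $\mathcal N(0,s)$ density and $\delta_x$ the point mass at $x$. For $\sigma>0$, put
$$
w(x)=e^{-x^2/(2\sigma^2)},\qquad c=\frac{\sigma^2}{1+\sigma^2},\qquad w_1(x)=(\gamma_1*w)(x)=c^{1/2}e^{-x^2/\{2(1+\sigma^2)\}}.
$$
Completing the square gives, for a measure $\nu$,
$$
\{\gamma_1*(w\nu)\}(x)=w_1(x)\,(\gamma_c*\nu)(cx). \tag{4}
$$

Write $I(f)=\int f'^2/f$ for Fisher information. It is convex and does not increase under convolution. By Brown's (1971) identity, a prior $\rho$ on one coordinate has Bayes risk $1-I(\gamma_1*\rho)$. Define
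$$
\ell(\epsilon)=\inf\{I(\gamma_1*\rho):\rho(\{0\})\ge\epsilon\}.
$$

**Lemma 1.** *As $\epsilon\to0$, $\ell(\epsilon)\le\{1+o(1)\}\pi^{-2}\epsilon^2\log(1/\epsilon)$. As $r/p\to0$, $G_{\rm c}(p,r)\sim r^2\log(p/r)/(\pi^2p)$.*

*Proof.* Fix $\eta\in(0,1)$. Constants $C$ may depend on $\eta$, and $\epsilon$ is taken small.

*First, we construct a prior.* Fix $\sigma$ with $c(1+\eta)>1$, and put
$$
\Omega^2=(1+\eta)\log(1/\epsilon),\qquad a=\frac{(1+\eta)\epsilon\Omega}{2\pi},\qquad f(x)=(1+\eta)a\,e^{-2(1+\eta)a|x|}.
$$
For small $\epsilon$ we have $aw\le f$. Hence
$$
\rho_0=(f-aw)\,dx+aw\,\frac{2\pi}{\Omega}\sum_{j\in\mathbb Z}\delta_{2\pi j/\Omega}
$$
is a positive measure. Its mass is $1+o(1)$, and its atom at zero is $(1+\eta)\epsilon$.

By (4) and Poisson summation, $\gamma_1*\rho_0=f_1+f_2$, where
$$
f_1=\gamma_1*f,\qquad f_2(x)=2aw_1(x)\sum_{k\ge1}e^{-ck^2\Omega^2/2}\cos(ck\Omega x).
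$$
Since $aw_1\le f_1$, we have $\sup|f_2|/f_1\to0$ and
$$
\int f_2'^2/f_1\le Ca\Omega^2e^{-c\Omega^2}=o(\epsilon^2).
$$
Also $I(f_1)\le I(f)=4(1+\eta)^2a^2$. Normalizing $\rho_0$ and using the triangle inequality in $L^2(1/f_1)$ gives
$$
\ell(\epsilon)\le\{1+o(1)\}(1+\eta)^5\pi^{-2}\epsilon^2\log(1/\epsilon).
$$
This proves the first claim, because $\eta$ is arbitrary.

Now let $\epsilon=r/p$. Any $\rho$ with $\rho(\{0\})\ge\epsilon$ can be written as $\epsilon\delta_0+(1-\epsilon)\rho'$. Set $r$ uniformly chosen coordinates to zero and draw the others from $\rho'$. This prior is supported on $\Theta_{p,r}$, and every coordinate has law $\rho$. Hence $G_{\rm c}(p,r)\le p\,\ell(\epsilon)$.

*Second, we construct a rule.* Put $\Omega^2=(1-\eta)\log(1/\epsilon)$ and
$$
\psi(x)=\frac1\Omega\int_{-\Omega}^{\Omega}\Big(1-\frac{|\omega|}\Omega\Big)e^{\omega^2/2}\cos(\omega x)\,d\omega.
$$
Then
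$$
\mathrm E\psi(U_i)=\Big\{\frac{\sin(\Omega\theta_i/2)}{\Omega\theta_i/2}\Big\}^2\ge1(\theta_i=0).
$$
Two integrations by parts give $|\psi(x)|\le C\Omega^2e^{\Omega^2/2}/(1+x^2)$, and Fourier inversion gives $\int_0^\infty\psi=\pi/\Omega$.

With $t=2\epsilon\Omega^2/\pi^2$, let
$$
g(x)=-\frac t2\int_0^x\psi-\frac{\epsilon^{1+\eta/2}}2\arctan x.
$$
The bounds on $\psi$ imply
$$
g(x)^2\le(1+\eta)\frac{\epsilon^2\Omega^2}{\pi^2}+\frac{C\Omega^8\epsilon^{1+\eta}}{1+x^2}.
$$
For small $\epsilon$ the last numerator is at most $\epsilon^{1+\eta/2}$. Therefore
$$
-2g'-g^2\ge t\psi-(1+\eta)\epsilon^2\Omega^2/\pi^2.
$$
By (3), applying $x+g(x)$ to every coordinate gains at least
$$
rt-p(1+\eta)\frac{\epsilon^2\Omega^2}{\pi^2}=(1-\eta)^2\,\frac{r^2\log(p/r)}{\pi^2p}
$$
on $\Theta_{p,r}$. Let $\eta\to0$. ∎

#### 5.3.3 A Harnack-type inequality

Call $\Psi:\mathbb R^q\to\mathbb R$ *estimable* if $\Psi(\theta)=\mathrm E\widetilde\Psi(\theta+Z)$ for some measurable $\widetilde\Psi$ with $|\widetilde\Psi|\le1$. Fixing some arguments of an estimable function leaves an estimable function.

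For a finite complex measure $\nu$ on $\mathbb R$, let
$$
\|\nu\|_*=\sup_{\omega\in\mathbb R}\Big|\int e^{i\omega x}\,d\nu(x)\Big|.
$$
We identify integrable functions with measures.

**Proposition 2.** *Let $\sigma\ge2$ and $0<L\le\Lambda$. Let $\rho$ be a probability measure with $q\rho\ge\Lambda w\,dx$. For a nonnegative estimable $\Psi$ on $\mathbb R^q$, put*
$$
\Xi(\nu)=\int\Psi\,d(\rho+q^{-1}w\nu)^{\otimes q}.
$$
*If $\Xi(0)\ge e^{-L}$ and $\|\nu\|_*\le t$, then*
$$
|\Xi(\nu)|\le\Xi(0)\exp\Big\{\operatorname{Re}\int w\,d\nu+350\,t\,(L/\Lambda)^{1/2}+t^2/\Lambda\Big\}.
$$

*Proof.* Define
$$
h(\nu)=\log\frac{|\Xi(\nu)|}{\Xi(0)}-\operatorname{Re}\int w\,d\nu,\qquad H(t)=\sup_{\|\nu\|_*\le t}h(\nu).
$$
The function $H$ is nonnegative and nondecreasing. Write $\rho=\rho'+(\Lambda/q)w\,dx$ with $\rho'\ge0$, and fix $\nu$ with $\|\nu\|_*\le t$.

*Step 1: a bound from estimability.* For complex $a\in L^2(\mathbb R)$, put
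$$
f_a(x)=(\gamma_1*\rho')(x)+q^{-1}w_1(x)\{\Lambda+a(cx)\}
$$
and
$$
\mathcal E(a)=\frac{\exp\{-\int w_1(x)a(cx)\,dx\}}{\Xi(0)}\int\widetilde\Psi\,f_a^{\otimes q}.
$$
By (4), $h(\nu)=\log|\mathcal E(\gamma_c*\nu)|$. The map $\mathcal E$ is holomorphic on $L^2$, being a continuous polynomial times the exponential of a continuous linear form.

The inequalities $|\Lambda+a|\le\Lambda+\operatorname{Re}a+|a|^2/(2\Lambda)$ and $w_1\le1$ give
$$
\int|f_a|\le1+\frac1q\Big\{\operatorname{Re}\int w_1(x)a(cx)\,dx+\frac{\|a\|_2^2}{2c\Lambda}\Big\}.
$$
Since $c\ge4/5$, it follows that $\log|\mathcal E(a)|\le L+\|a\|_2^2/\Lambda$.

For $\operatorname{Re}z>0$, let $\gamma_z$ be the integrable function with Fourier transform $e^{-z\omega^2/2}$. Then $\|\gamma_z*\nu\|_*\le t$, and Plancherel's identity gives
$$
\|\gamma_z*\nu\|_2^2\le\frac{t^2}{2(\pi\operatorname{Re}z)^{1/2}}. \tag{5}
$$
Thus $z\mapsto\mathcal E(\gamma_{c+z}*\nu)$ is holomorphic for $\operatorname{Re}z>-c$, and
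$$
\log|\mathcal E(\gamma_{c+z}*\nu)|\le L+t^2/\Lambda\qquad(\operatorname{Re}z\ge-1/2). \tag{6}
$$
In particular, $H(t)\le L+t^2/\Lambda$.

*Step 2: a bound from nonnegativity.* Let $\operatorname{Re}z=s>0$, and put
$$
v=\gamma_z*\nu,\qquad v^\sharp=2\operatorname{Re}v+|v|^2/\Lambda,\qquad d=\frac{t^2}{\Lambda s^{1/2}}.
$$
By (5), $\|v\|_2^2/\Lambda\le d$. Hence $\|v^\sharp\|_*\le2t+d$.

Draw $\theta_1,\dots,\theta_q$ independently from the mixture $\rho$. Let $\iota_i$ indicate that $\theta_i$ came from the component $(\Lambda/q)w\,dx$, and put $y_i=1+\iota_iv(\theta_i)/\Lambda$. Then
$$
\Xi(v)=\mathrm E\Big[\Psi\prod_iy_i\Big],\qquad \Xi(v^\sharp)=\mathrm E\Big[\Psi\prod_i|y_i|^2\Big].
$$
Because $\Psi\ge0$, the Cauchy–Schwarz inequality gives $|\Xi(v)|^2\le\Xi(0)\,\Xi(v^\sharp)$. Therefore
$$
\log|\mathcal E(\gamma_{c+z}*\nu)|=h(v)\le\tfrac12H(2t+d)+\tfrac12d\qquad(\operatorname{Re}z=s). \tag{7}
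$$

*Step 3: interpolation.* Apply Hadamard's three-lines theorem at $z=0$ in the strip $-1/2\le\operatorname{Re}z\le s$. The left boundary has weight $s/(s+1/2)\le2s$, and the bounds in (6) and (7) are both nonnegative. Taking the supremum over $\nu$ gives
$$
H(t)\le\tfrac12H(2t+d)+\tfrac12d+2s(L+t^2/\Lambda). \tag{8}
$$

*Step 4: iteration.* Put $\bar H(x)=H\{x(L\Lambda)^{1/2}\}/L$, so that $\bar H(x)\le1+x^2$. For $0<x\le1$, take $s=x^{4/3}$ in (8). Then $d=Lx^{4/3}\le(L\Lambda)^{1/2}x^{4/3}$. With $x'=2x+x^{4/3}$, we obtain
$$
\frac{\bar H(x)}x\le\Big(1+\frac{x^{1/3}}2\Big)\frac{\bar H(x')}{x'}+5x^{1/3}.
$$

Iterate $x\mapsto x'$ until the value first exceeds one. That value is at most $3$, and there $\bar H(x)/x\le10/3$. The earlier values at least double at each step, so their cube roots sum to at most $(1-2^{-1/3})^{-1}<5$. Hence
$$
\bar H(x)\le e^{5/2}(25+10/3)\,x\le350x\qquad(0<x\le1).
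$$
Together with $\bar H(x)\le1+x^2$, this gives $\bar H(x)\le350x+x^2$ for all $x>0$, which is the claim. ∎

#### 5.3.4 Replacing the constraint by a product prior

**Proposition 3.** *For each $\eta\in(0,1)$ there are constants $C_\eta\ge4$ and $r_\eta$ with the following property. Let $r_\eta\le r<p$, $q=p-r$, $L\ge1$, $\sigma\ge2$ and $\Lambda=C_\eta(r+L)$. Suppose the probability measure $\rho$ satisfies*
$$
q\rho\ge\Lambda w\,dx,\qquad q\rho(\{0\})\ge(1+\eta)r.
$$
*Then every estimable $F$ on $\mathbb R^p$ that is nonnegative on $\Theta_{p,r}$ satisfies*
$$
\int F\,d\rho^{\otimes p}\ge-4e^{-L}.
$$

*Proof.* Averaging over permutations, we may assume that $F$ is symmetric. The function $F_1=F/2+e^{-L}$ is estimable and is at least $e^{-L}$ on $\Theta_{p,r}$. Put
$$
\rho_t=\rho-(t/q)\delta_0,\qquad \Phi(t)=\int F_1\,d\rho_t^{\otimes p},\qquad T=4(r+L).
$$
It suffices to show that $\Phi(0)\ge-e^{-L}$.

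Write $0_j$ for a block of $j$ zeros. Proposition 2 applies to $\Psi=F_1(0_r,\cdot)$, because $\Psi\ge e^{-L}$ everywhere. Taylor's formula for the polynomial $\Phi$ about $T$ gives
$$
\Phi(0)=\sum_{j<r}\binom pj\Big(\frac Tq\Big)^j\int F_1(0_j,\cdot)\,d\rho_T^{\otimes(p-j)}
+\frac{p!}{q!\,q^r\,(r-1)!}\int_0^Tt^{r-1}\,\Xi(-t\delta_0)\,dt. \tag{9}
$$

*First, we bound the sum.* Since $T\le\Lambda$ and $w_1\ge\gamma_1$, the function $\gamma_1*\rho_T$ is nonnegative. Its integral is $1-T/q$. By estimability, the $j$th integral in the sum is at most $(1-T/q)^{p-j}$ in absolute value. The whole sum is therefore bounded in absolute value by
$$
\mathrm P\{\operatorname{Bin}(p,T/q)<r\}\le2^r\Big(1-\frac T{2q}\Big)^p\le2^re^{-T/2}\le e^{-L}.
$$

*Second, we show that the last integral in (9) is nonnegative.* Let
$$
k(z)=e^z\,\Xi(-z\delta_0)/\Xi(0).
$$
This function is entire and $k(0)=1$. It is nonnegative on $[0,(1+\eta)r]$, because $\rho_t$ is a positive measure there. Proposition 2 gives
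$$
|k(z)|\le e^{\beta|z|}\quad(|z|\le T),\qquad \beta=350C_\eta^{-1/2}+4C_\eta^{-1}. \tag{10}
$$

We need a lower bound on $J=\int_1^{1+\eta/2}k(ry)\,dy$. The primitive $K(\zeta)=\int_1^\zeta k(ry)\,dy$ is bounded by $B=5e^{4\beta r}$ on the disc $|\zeta|\le4$. It is bounded by $J$ on the segment $[1,1+\eta/2]$.

Consider the harmonic measure of this segment in the disc with the segment removed. Let $\kappa>0$ be its minimum over the circle $|\zeta|=1/2$; this number depends only on $\eta$. The maximum principle for $\log|K|$ gives $|K|\le B(J/B)^\kappa$ on that circle. Cauchy's estimate then gives $1=|K'(0)|\le2B(J/B)^\kappa$, so
$$
J\ge(10e^{4\beta r})^{-1/\kappa}. \tag{11}
$$

Put $m(t)=t^{r-1}e^{-t}$ and $t_1=(1+\eta/2)r$. The function $m$ decreases on $[r,\infty)$, and $(\log m)'\le-\eta/3$ on $[t_1,\infty)$. If $\beta\le\eta/6$, then (10) and (11) give
$$
\begin{aligned}
\frac1{m(t_1)}\int_0^Tm(t)k(t)\,dt
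&\ge rJ-\int_{(1+\eta)r}^\infty e^{-\eta(t-t_1)/3+\beta t}\,dt\\
&\ge10^{-1/\kappa}e^{-4\beta r/\kappa}-\frac6\eta\,e^{-\eta^2r/6+2\beta r}.
\end{aligned}
$$
Choose $C_\eta$ so large that $\beta(2+4/\kappa)\le\eta^2/12$. The last expression is then nonnegative for all $r$ beyond some $r_\eta$. By (9), $\Phi(0)\ge-e^{-L}$. ∎

**Lemma 2.** *For each $\eta\in(0,1)$ there are $c_\eta,C'_\eta>0$ such that, if $r\ge r_\eta$ and $r+\log p\le c_\eta p$, then*
$$
G(p,r)\le p\,\ell\Big\{\frac{(1+\eta)r}{(1-\eta)(p-r)}\Big\}+C'_\eta\,\frac{(r+\log p)^2}p.
$$

*Proof.* Suppose an estimator has risk at most $p-G'$ on $\Theta_{p,r}$, with $0\le G'\le p$.

*First, we make its risk function estimable.* Project the estimator onto the ball of radius $p$ centered at $U$. This does not increase the loss when $|Z|\le p$. Otherwise the new loss is at most $4|Z|^2\le4|Z|^6/p^4$. Since $\mathrm E|Z|^6\le15p^3$, we obtain a rule $U+g(U)$ with $|g|\le p$ whose risk
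$$
\mathcal R(\theta)=p+\mathrm E\big[|g(\theta+Z)|^2+2Z^{\mathrm T}g(\theta+Z)\big]
$$
is at most $p-G'+60/p$ on $\Theta_{p,r}$.

Write $Z=(Z_1+Z_2)/\sqrt2$ with independent standard normal vectors. By symmetry, $\mathrm E[Z^{\mathrm T}g]=\sqrt2\,\mathrm E[Z_2^{\mathrm T}g]$. Hence
$$
F(y):=p-G'+60/p-\mathcal R(y/\sqrt2)=\mathrm E\widetilde F(y+Z_1),
$$
where
$$
\widetilde F(x)=\frac{60}p-G'-\mathrm E\Big[\Big|g\Big(\frac{x+Z_2}{\sqrt2}\Big)\Big|^2+2\sqrt2\,Z_2^{\mathrm T}g\Big(\frac{x+Z_2}{\sqrt2}\Big)\Big].
$$
We have $|\widetilde F|\le65p^2$. Thus $F/(65p^2)$ is estimable and is nonnegative on $\Theta_{p,r}$.

*Second, we choose the prior.* Take
$$
q=p-r,\qquad L=3\log p,\qquad \Lambda=C_\eta(r+L),\qquad \sigma=\frac{q\eta}{\Lambda\sqrt{2\pi}},\qquad \epsilon=\frac{(1+\eta)r}{(1-\eta)q}.
$$
For small $c_\eta$ we have $q\ge p/2$, $\sigma\ge2$ and $\epsilon<1$. Let $\rho_1$ be any prior with $\rho_1(\{0\})\ge\epsilon$, and put
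$$
\rho_2=(1-\eta)\rho_1+\eta\,\mathcal N(0,\sigma^2/2).
$$
The image $\rho$ of $\rho_2$ under multiplication by $\sqrt2$ satisfies the hypotheses of Proposition 3. Therefore $\int F\,d\rho^{\otimes p}\ge-260/p$.

Brown's identity gives $\int\mathcal R\,d\rho_2^{\otimes p}\ge p\{1-I(\gamma_1*\rho_2)\}$. Combining the two inequalities and using the convexity of $I$,
$$
G'\le p\,I(\gamma_1*\rho_2)+\frac{320}p\le p\,I(\gamma_1*\rho_1)+\frac{2p\eta}{\sigma^2}+\frac{320}p.
$$
The last two terms are at most $C'_\eta(r+\log p)^2/p$. Take the infimum over $\rho_1$ and the supremum over $G'$. ∎

#### 5.3.5 Proof of Theorem 2

For the lower bound, Lemma 1 gives a constant multiple of $r^2\log(ep/r)/p$ when $r/p$ is below a fixed constant. Proposition 1(ii) gives the same order otherwise. Proposition 1(i) supplies the term $\log^2p/p$ for $p\ge256$, and Proposition 1(ii) covers smaller $p$. The larger of two bounds is at least half their sum.

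For the upper bound, take $\eta=1/2$. When $p$ is large, $r\ge r_\eta$ and $r/p$ is small, Lemmas 1 and 2 give the claim. When $r<r_\eta$, use $G(p,r)\le G(p,r_\eta)$, which holds because $\Theta_{p,r_\eta}\subset\Theta_{p,r}$. In the remaining cases, either $p$ is bounded or $r/p$ is bounded below, and $G(p,r)\le p$ suffices. ∎

#### 5.3.6 Proof of Theorem 3

The formula for $G_{\rm c}$ is part of Lemma 1. If $r/p\to0$ and $r^2/\log p\to\infty$, then $(r+\log p)^2=o\{r^2\log(p/r)\}$. For each fixed $\eta$, Lemmas 1 and 2 give
$$
\limsup\frac{G(p,r)}{G_{\rm c}(p,r)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2.
$$
Letting $\eta\to0$ and using $G\ge G_{\rm c}$ shows that $G\sim G_{\rm c}$.

If $r^2/\log p\to0$, Theorem 2 gives $G(p,r)\asymp\log^2p/p$, whereas $G_{\rm c}(p,r)\asymp r^2\log p/p$. ∎
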